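# The exponential statistical manifold: a short proof of the mixed parametrization theorem

Claude

*Autonomous unpublished manuscript*

Let $p$ be a strictly positive probability density, and let $B_p$ be the Banach space of centred, exponentially integrable random variables under $p$. Pistone and Rogantin proved in 1999 that every splitting of $B_p$ into two closed subspaces gives an orthogonal $C^\infty$ parametrization of a neighbourhood of $p$, by mean parameters on one subspace and canonical parameters on the other. We give a short self-contained proof, valid on the whole maximal exponential model at $p$. One pointwise convexity inequality supplies the derivatives of all orders. The geometric statements follow from two kernels and the sign of one integrand. We also shorten the proof of their result on transformations of the sample space, for a $\sigma$-finite image measure. There the directional derivative obtained in the Orlicz norm is one-sided, and an example shows that their integrability condition cannot give more.

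*Keywords:* exponential statistical manifolds; mean parameters; mixed parametrization; Orlicz spaces; orthogonality

## 1. Introduction

This paper concerns the statistical manifold of Pistone and Sempi (1995), for which Pistone (2013) is a general reference. For the mixed parametrization of finite-dimensional exponential models we refer to Barndorff-Nielsen (1978) and Amari (1982). Its nonparametric version is the main theorem of Pistone and Rogantin (1999, Theorem 32), a paper that we cite as PR.

The shortest proof that we can assemble from the literature has two parts. The first is the smoothness of the moment generating functional, which PR quote from Pistone and Sempi (1995, Proposition 2.4). Cena and Pistone (2007) obtain it on the unit ball from a power series between Banach spaces; see the account in Pistone (2013, Section 1.2). Pistone (2017, Proposition 1) treats the first derivative directly, on the whole interior of the domain, by Taylor's integral remainder, repeated use of Hölder's inequality and the embeddings of $B_p$ in Lebesgue spaces. The second part is the argument of PR. It integrates the Hessian along a segment to prove injectivity. For orthogonality it differentiates along two curves, changes chart and uses the Fisher information operator.

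We shorten both parts.

(a) Differentiability of every order comes from taking the expectation of a pointwise inequality. No analytic mappings, Lebesgue-space embeddings or interchanges of limit and integral are involved.

(b) Orthogonality is read from the kernels of the two partial tangent mappings. The same kernels show that the tangent mapping is one to one, a requirement of the definition that the proof in PR leaves implicit.

(c) Injectivity uses no derivative.

The gain is in the proof, and its ingredients have a history. The moment forms of Proposition 2, and the device of absorbing their factors into the exponent, go back to Pistone and Sempi (1995) and Cena and Pistone (2007). Bounds such as (3) are classical for exponential families (Brown 1986, Chapter 2), and the quadratic remainder is used by Pistone (2017). The integral in the injectivity argument is the divergence of Jeffreys (1946). Uniqueness by positivity of a divergence is familiar from Csiszár (1975); see also Dymetman (2026).

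Section 2 fixes the definitions, and Section 3 contains the whole proof of the theorem. Section 4, which is not needed for it, treats the other principal result of PR, their Proposition 33 on transformations of the sample space. Part (c) of that proposition has to be read as a one-sided statement, as Example 8 shows.

## 2. The exponential manifold

### 2.1. Functional framework

Let $\mathscr M(X,\mathscr X,\mu)$ be the set of almost everywhere positive probability densities on a measure space $(X,\mathscr X,\mu)$. We fix one of them, $p$, and write $\mathrm E_p$ for expectation under $p\cdot\mu$. The Orlicz space $L^\phi(p)$ consists of the random variables for which

$$\|v\|=\inf\{r>0:\ \mathrm E_p[\cosh(v/r)]\le 2\}$$

is finite. It is a Banach space (Rao and Ren 1991), and $|v|\le|w|$ implies $\|v\|\le\|w\|$. Its closed unit ball is $\{v:\mathrm E_p[\cosh v]\le2\}$, so that

$$\|v\|\le1\quad\Longrightarrow\quad \mathrm E_p[\mathrm e^{|v|}]\le4. \tag{1}$$

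The centred elements form a closed subspace $B_p$, with open unit ball $\mathscr V_p$.

Put $G_p(u)=\mathrm E_p[\mathrm e^u]$ and $K_p=\log G_p$. Let $\mathscr S_p$ be the interior in $B_p$ of $\{G_p<\infty\}$. By (1), $\mathscr V_p\subset\mathscr S_p$. The patch $e_p$ on $\mathscr S_p$ and its inverse $s_p$ are

$$e_p(u)=\mathrm e^{u-K_p(u)}p,\qquad s_p(q)=\log(q/p)-\mathrm E_p[\log(q/p)].$$

The chart domain at $p$ is $\mathscr U_p=e_p(\mathscr V_p)$, and the maximal exponential model is $\mathscr E_p=e_p(\mathscr S_p)$.

### 2.2. Regular parametrization

Differentiability of mappings and curves is read in the coordinate $u=s_p(q)$. A tangent vector at $q$ is thus an element $w$ of $B_p$. Its score is $w-\mathrm E_q[w]$, and the scalar product of two tangent vectors is

$$\mathrm E_q[(v-\mathrm E_q[v])(w-\mathrm E_q[w])]=\mathrm{cov}_q[v,w]. \tag{2}$$

The following combines Definitions 22 and 31 of PR.

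**Definition 1 (Orthogonal parametrization).** *A mapping $F=(F_1,F_2)$ from $\mathscr U_p$ or $\mathscr E_p$ to a product of Banach spaces is a* $C^\infty$ parametrization *if it is one to one, it is infinitely Fréchet differentiable, and each tangent mapping $\mathrm d_qF$ is one to one. It is* orthogonal *if any two differentiable curves through a point $q$, with $F_2$ constant along the first and $F_1$ constant along the second, have orthogonal velocities at $q$.*

## 3. Splitting and orthogonality

### 3.1. Analytical prerequisite

For $x\in\mathbb R$, $\delta>0$ and $|t|\le\delta$, comparison of Taylor coefficients gives

$$|x|\le\delta^{-1}\mathrm e^{\delta|x|},\qquad |\mathrm e^{tx}-1-tx|\le (t/\delta)^2\,\mathrm e^{\delta|x|}. \tag{3}$$

**Proposition 2 (Moment forms).** *For $u\in\mathscr S_p$ and $n\ge0$,*

$$M_n(u)(v_1,\dots,v_n)=\mathrm E_p[v_1\cdots v_n\,\mathrm e^u]$$

*is a bounded $n$-linear form on $B_p$. The mapping $M_n$ is Fréchet differentiable, with $\mathrm DM_n=M_{n+1}$. In particular $G_p=M_0$ is $C^\infty$ on $\mathscr S_p$.*

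**Proof.** As $\mathscr S_p$ is open, $G_p(au)<\infty$ for some $a>1$. Define $\delta>0$ by $1/a+(n+1)\delta=1$, and take $v_0,\dots,v_n$ in the closed unit ball of $B_p$. By convexity of the exponential,

$$W:=\exp\Big(u+\delta\sum_{i=0}^n|v_i|\Big)\le\frac1a\,\mathrm e^{au}+\delta\sum_{i=0}^n\mathrm e^{|v_i|}. \tag{4}$$

Hence $\mathrm E_p[W]\le C:=G_p(au)+4$, by (1). By (3), for $|t|\le\delta$,

$$|v_1\cdots v_n|\,\mathrm e^u\le\delta^{-n}W,\qquad 
|v_1\cdots v_n|\,\big|\mathrm e^{u+tv_0}-\mathrm e^u-tv_0\mathrm e^u\big|\le t^2\delta^{-n-2}W.$$

Take expectations. The first inequality shows that $M_n(u)$ is bounded, for every $n$. The second, with $h=tv_0$ and $t=\|h\|$ small, gives

$$\|M_n(u+h)-M_n(u)-M_{n+1}(u)(h,\cdot)\|\le C\delta^{-n-2}\|h\|^2$$

in the norm of $n$-linear forms. □

### 3.2. Mixed parametrization

A *splitting* is a decomposition $B_p=V_p^1\oplus V_p^2$ into closed subspaces. The projections $P_1$, $P_2$ are continuous by the closed-graph theorem. As in PR, we write $\partial_1K_p(u)=\mathrm DK_p(u)\circ P_1$, and $(V_p^1)^0$ denotes the space of continuous linear forms on $B_p$ that vanish on $V_p^2$.

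**Theorem 3 (Mixed parametrization).** *For every splitting of $B_p$, the mapping*

$$F:\ q=e_p(u)\mapsto(\eta_1,u_2)=(\partial_1K_p(u),\,P_2u)\in(V_p^1)^0\times V_p^2$$

*is an orthogonal $C^\infty$ parametrization of $\mathscr E_p$, and in particular of $\mathscr U_p$. Moreover $\eta_1(v)=\mathrm E_q[P_1v]$.*

**Proof.** By Proposition 2, $K_p=\log M_0$ is $C^\infty$, and so is $F$. The chain and quotient rules give

$$\mathrm DK_p(u)\,v=\mathrm E_q[v],\qquad \mathrm D^2K_p(u)(w,v)=\mathrm{cov}_q[w,v].$$

Hence $\eta_1(v)=\mathrm E_q[P_1v]$ and $\mathrm d_qF(w)=(\mathrm{cov}_q[w,P_1\,\cdot\,],\,P_2w)$. Therefore

$$\ker\mathrm d_qF_2=V_p^1,\qquad \ker\mathrm d_qF_1=\{w:\ \mathrm{cov}_q[w,v]=0\text{ for all }v\in V_p^1\}. \tag{5}$$

These two kernels are orthogonal. A curve along which $F_i$ is constant has its velocity in $\ker\mathrm d_qF_i$, so $F$ is orthogonal. A vector in both kernels has zero variance, so it is constant, and it is $0$ because it is centred. Thus $\mathrm d_qF$ is one to one.

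Finally suppose that $F(q)=F(r)$, and put $h=s_p(q)-s_p(r)$. Equality of the second components gives $h\in V_p^1$, and equality of the first then gives $\mathrm E_q[h]=\mathrm E_r[h]$. Since $\log(q/r)-h$ is constant,

$$\int(q-r)\log(q/r)\,\mathrm d\mu=\mathrm E_q[h]-\mathrm E_r[h]=0.$$

The integrand is strictly positive wherever $q\ne r$. Hence $q=r$. □

**Remark 4.** The complement $V_p^2$ is not needed. For any closed subspace $V$ of $B_p$, the mapping

$$q=e_p(u)\mapsto(\mathrm DK_p(u)|_V,\ u+V)\in V^*\times(B_p/V)$$

is an orthogonal $C^\infty$ parametrization of $\mathscr E_p$. The proof is the same, with $V$ in place of $V_p^1$.

**Remark 5.** PR compute scalar products in the chart centred at $q=e_p(u)$, and (4) already contains the passage to that chart. Indeed $s_q(e_p(u+h))=h-\mathrm E_q[h]$. For $n=0$, (4) gives $\mathrm E_q[\cosh(\delta h)]\le c:=C/G_p(u)$ when $\|h\|\le1$. By convexity of $\cosh$, the norm of such an $h$ in $L^\phi(q)$ is at most $c/\delta$. So $h\mapsto h-\mathrm E_q[h]$ is continuous from $B_p$ to $B_q$. A velocity $w$ therefore becomes $w-\mathrm E_q[w]$ in the chart $s_q$, as in (2).

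## 4. Transformation of the sample space

Let $\varphi:(X,\mathscr X)\to(Y,\mathscr Y)$ be measurable. We assume that $\nu=\mu\circ\varphi^{-1}$ is $\sigma$-finite, as PR do implicitly when they condition under $\mu$. For $q\in\mathscr M(X,\mathscr X,\mu)$, let $\hat q=\hat\varphi(q)\in\mathscr M(Y,\mathscr Y,\nu)$ be the density of the image of $q\cdot\mu$.

Put $\mathscr A=\varphi^{-1}(\mathscr Y)$. Composition with $\varphi$ identifies random variables on $Y$ with $\mathscr A$-measurable random variables on $X$. In this way $B_{\hat p}$ becomes the $\mathscr A$-measurable subspace of $B_p$, with the same norm. For $f$ in the closed unit ball of $L^\phi(p)$, define

$$k(f)=\log\mathrm E_p[\mathrm e^f|\mathscr A].$$

For $u\in\mathscr V_p$, $q=e_p(u)$ and $\|u+f\|\le1$, the Bayes formula gives

$$\hat q/\hat p=\mathrm e^{k(u)-K_p(u)},\qquad k(u+f)-k(u)=\log\mathrm E_q[\mathrm e^f|\mathscr A]. \tag{6}$$

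We write

$$Q_uh=\mathrm E_q[h|\mathscr A],\qquad R(u,h)=k(u+h)-k(u)-Q_uh.$$

### 4.1. The conditional cumulant functional

The Jensen bound that opens the next proof, the use of $\log x\le x-1$, and the dominated convergence in Proposition 7(c) are taken from PR. The simplification is that one random variable $\ell$ dominates the increment, the derivative and the remainder. This removes their changes of base point and their appeal to the equivalence of the Orlicz norms at different densities.

**Proposition 6 (Conditional cumulant).** *The mapping $k$ sends the closed unit ball of $L^\phi(p)$ into itself. Let $u\in\mathscr V_p$, $\rho=1-\|u\|$, $h\in B_p$ and $1\le\alpha<\infty$.*

(a) *If $\|h\|\le\rho$, then $\|Q_uh\|$ and $\|k(u+h)-k(u)\|$ are at most $2\|h\|/\rho$.*

(b) *If $\|h\|\le\rho/(2\alpha)$, then $\|R(u,h)\|_{L^\alpha(p)}\le16\alpha^2\|h\|^2/\rho^2$.*

**Proof.** Since $x+1/x$ is convex for $x>0$, Jensen's inequality gives $\cosh k(f)\le\mathrm E_p[\cosh f|\mathscr A]$. This proves the first assertion.

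Write $h=tv$ with $t=\|h\|$ and $\|v\|\le1$, and put

$$\ell=k(u+\rho|v|)-k(u)=\log\mathrm E_q[\mathrm e^{\rho|v|}|\mathscr A].$$

Then $\|\ell\|\le2$. By Jensen's inequality, $Q_u|v|\le\ell/\rho$ and

$$\mathrm E_q[\mathrm e^{s|v|}|\mathscr A]\le\mathrm e^{s\ell/\rho},\qquad 0\le s\le\rho. \tag{7}$$

(a) By (6), (7) and Jensen's inequality once more,

$$-t\ell/\rho\le Q_uh\le k(u+h)-k(u)\le t\ell/\rho.$$

(b) Let $\delta=\rho/(2\alpha)$. From $\log x\le x-1$, (3) and (7),

$$0\le R(u,h)\le\mathrm E_q[\mathrm e^{tv}-1-tv|\mathscr A]\le(t/\delta)^2\,\mathrm e^{\ell/(2\alpha)}.$$

The claim follows because $\mathrm E_p[\mathrm e^{\ell/2}]\le4$, by (1). □

### 4.2. Transformation

Let $Zf=f-\mathrm E_p[f]$. This operator is bounded on $L^\phi(p)$ and on each $L^\alpha(p)$. Put $\hat\varphi_p=Z\circ k$ on $\mathscr V_p$, and $T_u=Z\circ Q_u$.

**Proposition 7 (Sample space transformation).** *Assume that $\nu$ is $\sigma$-finite. Let $u\in\mathscr V_p$ and $q=e_p(u)$.*

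(a) *$\hat\varphi$ is onto. It is one to one if and only if $\mathscr A=\mathscr X$ up to null sets.*

(b) *$\hat\varphi_p:\mathscr V_p\to B_{\hat p}$ is locally Lipschitz and equals $s_{\hat p}\circ\hat\varphi\circ e_p$ near $0$. Hence $\hat\varphi$ is continuous. For $1\le\alpha<\infty$, $\hat\varphi_p$ is continuously Fréchet differentiable from $\mathscr V_p$ to $L^\alpha(\hat p)$, with derivative $T_u$ at $u$.*

(c) *$T_u$ is bounded from $B_p$ to $B_{\hat p}$. If $v\in B_p$ satisfies*

$$\Gamma:=\mathrm E_q[\mathrm e^{v-Q_uv}|\mathscr A]\in L^\alpha(p)\quad\text{for all }1\le\alpha<\infty, \tag{8}$$

*then $t^{-1}\{\hat\varphi_p(u+tv)-\hat\varphi_p(u)\}\to T_uv$ in $B_{\hat p}$ as $t\downarrow0$. The limit is two-sided if $-v$ also satisfies* (8).

(d) *$T_u$ is onto $B_{\hat p}$, and its kernel splits.*

For $u=0$, (8) is condition (27) of PR.

**Proof.**

(a) For every density $g$ on $Y$, $\hat\varphi(g\circ\varphi)=g$. So $\hat\varphi$ is onto, and it is one to one exactly when every density on $X$ is $\mathscr A$-measurable up to null sets. This holds if $\mathscr A=\mathscr X$ up to null sets. For the converse, given $A\in\mathscr X$, divide the density proportional to $(1+1_A)p$ by $p$.

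(b) The Lipschitz property is Proposition 6(a). Since $k(0)=0$, we have $\hat\varphi_p(u)\in\mathscr V_{\hat p}$ for $u$ near $0$, and then $\hat q=e_{\hat p}(\hat\varphi_p(u))$ by (6). As $p$ is arbitrary, $\hat\varphi$ is continuous.

By Proposition 6(a), (1) and (3), $Q_u$ is bounded from $B_p$ to $L^\alpha(p)$. By Proposition 6(b) it is the Fréchet derivative of $k$. To see that it is continuous in $u$, note that

$$(Q_{u+g}-Q_u)h=R(u,g+h)-R(u,g)-R(u+g,h).$$

For small $g\in B_p$ the right-hand side is $O(\|g\|^2)$ in $L^\alpha(p)$, uniformly over $\|h\|=\|g\|$. So the operator norm of $Q_{u+g}-Q_u$ is $O(\|g\|)$. Now compose with $Z$.

(c) Boundedness is Proposition 6(a). For small $t>0$, (6) and Jensen's inequality give

$$0\le t^{-1}R(u,tv)=t^{-1}\log\mathrm E_q[\mathrm e^{t(v-Q_uv)}|\mathscr A]\le\log\Gamma.$$

By Proposition 6(b), $t^{-1}R(u,tv)\to0$ in probability. Dominated convergence, with the majorant $\Gamma^\alpha$, gives $\mathrm E_p[\cosh(\alpha t^{-1}R(u,tv))]\to1$ for every $\alpha\ge1$. Thus $\|t^{-1}R(u,tv)\|\to0$, and we compose with $Z$. For $t\uparrow0$, replace $v$ by $-v$.

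(d) $T_u$ maps $B_p$ boundedly into $B_{\hat p}$ and is the identity on that subspace. Hence $B_p=B_{\hat p}\oplus\ker T_u$. □

### 4.3. An example

PR state their version of (c) as Gateaux differentiability, without specifying a side. The two-sided reading is false.

**Example 8.** Let $X=\{2,3,\dots\}\times\{0,1\}$, with coordinates $N$ and $\xi$. Let $\mu$ be the probability measure with $\mu(N=n)\propto\mathrm e^{-n}$ and $\mu(\xi=1|N)=1/N$. Take $p=1$, $\varphi=N$ and $v=1-N\xi$.

Then $|v|\le N$ and $\mathrm E_p[v|\mathscr A]=0$, so $v\in B_p$ and $T_0v=0$. Since $v\le1$, condition (8) holds at $u=0$. However, for every small $s>0$,

$$k(-sv)\ge sN-s-\log N,\qquad\text{so that}\qquad \mathrm E_p[\exp\{2k(-sv)/s\}]=\infty.$$

Centring does not remove this divergence, and (1) gives $\|\hat\varphi_p(-sv)/s\|>\tfrac12$. By Proposition 7(b), the only possible limit as $s\downarrow0$ is $0$. Hence $\hat\varphi_p$ has no left derivative in $B_{\hat p}$ at $0$ in the direction $v$. In particular $\hat\varphi$ need not be $C^1$ between the two manifolds, a point left undecided in Remark 34 of PR.
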